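\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{tikz}
\usetikzlibrary{arrows,automata}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\set}[1]{\{ #1 \}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Closure Certificates from State Triplets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{state triplet approach} verifies a temporal property by using barrier
certificates to cut every simple path from an initial to an accepting state in
a B\"uchi automaton for its negation. Murali, Trivedi, and Zamani introduced
\emph{closure certificates}, together with the theorem that they subsume this
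approach for discrete-time systems, with the barrier conditions imposed on the
whole state set. Their proof partitions the automaton and runs through nested
cases. This paper proves the same theorem in two short steps and with no
partition. We call a path \emph{open} at a system state if the barrier
certificates do not forbid its labels from that state. Open paths can be
extended backwards along transitions, and they stay open when cycles are
deleted. These two facts give an explicit two-valued closure certificate that
uses only the signs of the given barrier certificates.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
A dynamical system with a continuous state set cannot be verified by listing
its states. Deductive methods look instead for a real-valued function whose
behavior over single transitions implies the desired property. When a new kind
of certificate is proposed, one would like to know that it can express the
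proofs that the older kinds provide. This paper gives a short proof of one such
comparison.

\vspace{0.5em}\noindent\textbf{Barrier Certificates for State Triplets.}
A barrier certificate~\cite{prajna} shows that one region of the state set
never leads to another. Wongpiromsarn, Topcu, and Lamperski~\cite{wtl} applied
such certificates to linear temporal logic (LTL). Two consecutive edges of an
automaton, which span a triplet of states, name two regions through their
labels. A barrier certificate between those regions prevents the system from
taking the edges in that order.

\vspace{0.5em}\noindent\textbf{Closure Certificates and Subsumption.}
Murali, Trivedi, and Zamani~\cite{cc} introduced closure certificates, which
are functions of pairs of states modeled on the transition invariants of
Podelski and Rybalchenko~\cite{pr}. They give two theorems for LTL. Soundness
\cite[Theorem~6]{cc} follows from the definition in a few lines. The
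substantial one, and our subject, is subsumption~\cite[Theorem~7]{cc}: for a
discrete-time system, if the state triplet approach succeeds with barrier
conditions imposed on the whole state set, then a closure certificate exists.

The proof in~\cite[Appendix~C]{cc} sorts the automaton states into those to the
left of the cuts, those to the right, and the middle states of triplets. It
defines the certificate by cases on these classes and checks it by further
cases. We work with the labels along paths instead. One definition then treats
all automaton states alike, and each of the three barrier conditions is used
exactly once.

\vspace{0.5em}\noindent\textbf{Contributions.}
All results are in the setting of~\cite{cc} just described.
\begin{enumerate}
\item We give a self-contained two-step proof of the subsumption theorem
(Theorem~\ref{thm:subsumption}). The certificate is explicit, and the system
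may be nondeterministic.
\item We extend the argument to cuts that become available only after the
automaton is unrolled, and obtain a certificate for the original automaton
(Theorem~\ref{thm:lasso}).
\item We give a five-state automaton on which the function defined
in~\cite[Appendix~C]{cc} is not a closure certificate
(Section~\ref{sec:case}). The new proof therefore also closes a gap.
\end{enumerate}

\vspace{0.5em}\noindent\textbf{Related works.}
The closest argument besides that of~\cite{cc} is the subsumption proof for
co-B\"uchi barrier certificates by the same authors~\cite{cbbc}. It combines
triplets by taking minima and maxima of their barrier certificates, and it also
divides the automaton into left and right parts. That paper further notes that
the reachable set of a safe system defines a barrier
certificate~\cite[Lemma~2.3]{cbbc}. This suggests an indirect route to
subsumption: prove that the cuts make the accepting states of the product
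unreachable, turn the reachable set into a barrier certificate, and convert
that by~\cite[Theorem~4]{cc}. Our proof needs none of these intermediate
results, and its certificate can be evaluated without knowing the reachable
set. Closure certificates have since been generalized in several
ways~\cite{ccc,icc,vcc}, but we know of no later proof of their subsumption
theorem.

Two of our ingredients are borrowed. Encoding a relation by a function with one
zero and one negative value is the device of~\cite[Theorem~4]{cc}. Deleting
cycles from a path is elementary graph theory, and the reduction of runs to
finitely many paths and cycles is the basis of~\cite[Section~V]{wtl}. The
method of~\cite{wtl} itself is set in continuous time and allows the decrease
condition to hold on only part of the state set. We treat the formulation
of~\cite{cc} and make no claim about that variant.

\section{Preliminaries}
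\label{sec:prelims}
We follow the notation of~\cite{cc}.

\subsection{Discrete-time Dynamical System}
A \emph{system} $\Sys = (\Xx, \Xx_0, f)$ has a state set $\Xx$, initial states
$\Xx_0 \subseteq \Xx$, and a set of successors $f(x) \subseteq \Xx$ for each
$x \in \Xx$. No topology on $\Xx$ is needed. Fix a labeling
$\Ll : \Xx \to \Sigma$ into a finite alphabet. A \emph{trace} is an infinite
word $\langle \Ll(x_0), \Ll(x_1), \ldots \rangle$ with $x_0 \in \Xx_0$ and
$x_{t+1} \in f(x_t)$ for all $t$.

\subsection{Specifications}
\noindent\textbf{B\"uchi Automata.}
A nondeterministic B\"uchi automaton (NBA)
$\Aa = (\Sigma, Q, Q_0, \delta, \Acc)$ has a finite state set $Q$, initial and
accepting states $Q_0, \Acc \subseteq Q$, and labeled edges
$\delta \subseteq Q \times \Sigma \times Q$. It accepts an infinite word if the
word can be read along edges, starting in $Q_0$ and meeting $\Acc$ infinitely
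often.

Throughout, $\phi$ is an LTL formula or any other $\omega$-regular
specification, and $\Aa$ accepts exactly the words that violate it. Thus
$\Sys \models_{\Ll} \phi$ means that $\Aa$ accepts no trace of $\Sys$.

\vspace{0.5em}\noindent\textbf{Paths.}
A \emph{path} is a finite sequence of labeled edges of $\Aa$, each starting
where the previous one ends. There is an empty path from each state to itself.
A path is \emph{simple} if it repeats no state. If a state is repeated,
\emph{deleting a cycle} means removing the edges between two of its
occurrences. This shortens the path and keeps its endpoints.

\vspace{0.5em}\noindent\textbf{The Product.}
A \emph{product state} is a pair $(x,p) \in \Xx \times Q$. It is \emph{initial}
if it lies in $\Xx_0 \times Q_0$ and \emph{accepting} if $p \in \Acc$. We write
$(x,p) \to (x',p')$ if $x' \in f(x)$ and $(p, \Ll(x), p') \in \delta$.

\section{Closure Certificates}
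\label{sec:cc}
The following is~\cite[Definition~3.3]{cc}, written in terms of product states.

\begin{definition}[Closure Certificate for LTL]
\label{def:cc}
A bounded function $\Tt : (\Xx \times Q)^2 \to \R$ is a closure certificate
(CC) for $\Sys$ and $\Aa$ if, for some $\xi > 0$, the following hold. For all
product states $u \to u'$ and $v$,
\begin{align}
& \Tt(u,u') \geq 0, \label{eq:c1} \\
& \Tt(u',v) \geq 0 \implies \Tt(u,v) \geq 0. \label{eq:c2}
\end{align}
For every initial $u_0$ and all accepting $v$ and $w$,
\begin{multline}
\big( \Tt(u_0,v) \geq 0 \big) \wedge \big( \Tt(v,w) \geq 0 \big) \\
\implies \Tt(u_0,w) \leq \Tt(u_0,v) - \xi. \label{eq:c3}
\end{multline}
\end{definition}

For completeness we recall why such a function proves the specification. The
argument is that of~\cite[Theorems~5 and~6]{cc}.

\begin{theorem}[Soundness~\cite{cc}]
\label{thm:sound}
If there is a CC for $\Sys$ and $\Aa$, then $\Sys \models_{\Ll} \phi$.
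\end{theorem}
\begin{proof}
An accepted trace gives a sequence $u_0 \to u_1 \to \cdots$ with $u_0$ initial
and $u_t$ accepting at infinitely many times $0 < t_1 < t_2 < \cdots$.
By~\eqref{eq:c1}, \eqref{eq:c2}, and induction on $j - i$, we have
$\Tt(u_i,u_j) \geq 0$ for $i < j$. By~\eqref{eq:c3}, the nonnegative numbers
$\Tt(u_0,u_{t_n})$ drop by at least $\xi$ with each increase of $n$, which is
impossible.
\end{proof}

\section{Subsuming State Triplets}
\label{sec:subsumption}
Section~\ref{subsec:triplet} states what the state triplet approach provides,
and Section~\ref{subsec:proof} contains the entire proof of subsumption.
Section~\ref{subsec:unroll} is an extension on which that proof does not
depend.

\subsection{The State Triplet Approach}
\label{subsec:triplet}
The approach, as formulated in~\cite[Section~5.1]{cc}, chooses two consecutive
edges on each simple path from $Q_0$ to $\Acc$. Let the chosen edge pairs have
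labels $(a_1,b_1), \ldots, (a_k,b_k)$. The approach succeeds if each pair has a
\emph{barrier certificate}, that is, a function $\Bb_m : \Xx \to \R$ such that
for all $x \in \Xx$ and $x' \in f(x)$,
\begin{align}
\Ll(x) = a_m &\implies \Bb_m(x) \leq 0, \label{eq:b1} \\
\Ll(x) = b_m &\implies \Bb_m(x) > 0, \label{eq:b2} \\
\Bb_m(x) \leq 0 &\implies \Bb_m(x') \leq 0. \label{eq:b3}
\end{align}
A certificate that serves several pairs of letters is listed once for each.

We say that a path is \emph{cut} if, for some $m$, it has an edge labeled $a_m$
and a later edge labeled $b_m$. When the approach succeeds, every simple path
from $Q_0$ to $\Acc$ is cut. This is all we use. It will not matter where the
triplets lie, how they overlap, or whether the two edges are consecutive.

\subsection{CC from Open Paths}
\label{subsec:proof}

\begin{definition}[Open Path]
\label{def:open}
A path is \emph{open at} $x \in \Xx$ if, for every $m$ and every edge of the
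path labeled $b_m$, we have $\Bb_m(x) > 0$ and no earlier edge is labeled
$a_m$.
\end{definition}

\begin{theorem}[Subsumption]
\label{thm:subsumption}
Let $\Bb_1, \ldots, \Bb_k$ satisfy \eqref{eq:b1}--\eqref{eq:b3}, and suppose
that every simple path from $Q_0$ to $\Acc$ is cut. Then
\[
\Tt\big((x,p),(y,q)\big) =
\begin{cases}
0 & \text{if a path from $p$ to $q$ is open at $x$,} \\
-1 & \text{otherwise}
\end{cases}
\]
is a CC for $\Sys$ and $\Aa$, and so proves $\Sys \models_{\Ll} \phi$.
\end{theorem}

\begin{proof}
\emph{Step 1: prepending an edge.}
Let $(x,p) \to (x',p')$, let $e$ be the edge $(p,\Ll(x),p')$, and let $\pi$ be
a path from $p'$ that is open at $x'$. We claim that $e\pi$ is open at $x$.
Take an edge of $e\pi$ labeled $b_m$. If it is the first edge, then
$\Bb_m(x) > 0$ by~\eqref{eq:b2}, and there is no earlier edge. Otherwise it
belongs to $\pi$, so $\Bb_m(x') > 0$ and no earlier edge of $\pi$ is labeled
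$a_m$. Then $\Bb_m(x) > 0$ by~\eqref{eq:b3}, and hence $e$ is not labeled $a_m$
by~\eqref{eq:b1}. This proves the claim, which gives~\eqref{eq:c2}. Taking
$\pi$ empty gives~\eqref{eq:c1}.

\emph{Step 2: deleting cycles.}
Deleting a cycle keeps a path open at $x$, since the remaining edges keep their
order. So if some path from $Q_0$ to $\Acc$ were open at $x$, a simple one
would be. But that path is cut, and a cut path is never open. Hence
$\Tt(u_0,v) = -1$ for all initial $u_0$ and accepting $v$, and~\eqref{eq:c3}
holds vacuously.
\end{proof}

This proves~\cite[Theorem~7]{cc}, as well as its $\omega$-regular version
in~\cite[Appendix~C]{cc}. The value of $\Tt$ depends only on $p$, $q$, and
which of $\Bb_1(x), \ldots, \Bb_k(x)$ are positive. It can be found by
inspecting the finitely many simple paths from $p$ to $q$.

\subsection{CC without Unrolling}
\label{subsec:unroll}
The state triplet approach may also be run on the unrolled automaton $\Aa'$
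of~\cite[Section~5.1 and Appendix~B]{cc}. This automaton passes to a second
copy of $\Aa$ on first leaving an accepting state, and its accepting states are
those of the second copy. Theorem~\ref{thm:subsumption} applies to $\Aa'$ as it
stands. We now show that one also gets a certificate for $\Aa$ itself.

A \emph{lasso} is a simple path from $Q_0$ to some $\ell \in \Acc$, followed by
a nonempty path from $\ell$ to $\ell$ that has no repetition of states apart
from its endpoints. If the approach succeeds on $\Aa'$, then every lasso of
$\Aa$ is cut. Indeed, the lasso lifts to a path of $\Aa'$ with the same labels
from an initial to an accepting state. Deleting cycles leaves a simple path,
which is cut, and whose labels form a subsequence of those of the lasso.

\begin{theorem}[Subsumption for Lassos]
\label{thm:lasso}
Let $\Bb_1, \ldots, \Bb_k$ satisfy \eqref{eq:b1}--\eqref{eq:b3}, and suppose
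that every lasso of $\Aa$ is cut. Then there is a CC for $\Sys$ and $\Aa$ with
$\xi = 1$ and values in $\set{-1, 0, \ldots, |Q|}$.
\end{theorem}
\begin{proof}
For $u = (x,p)$, let $N(u) \subseteq Q$ be the set of last states of nonempty
paths from $p$ that are open at $x$. For $v = (y,q)$, write $u \prec v$ if
there is a nonempty path $\pi$ from $p$ to $q$ such that $\pi\rho$ is open at
$x$ for every path $\rho$ from $q$ that is open at $y$. In that case
$N(v) \cup \set{q} \subseteq N(u)$. Define $\Tt(u,v) = |N(v)|$ if $u \prec v$,
and $\Tt(u,v) = -1$ otherwise.

The relation $\prec$ contains $\to$ by Step~1 above, and it is transitive by
concatenation of paths. This gives~\eqref{eq:c1} and~\eqref{eq:c2}.

For~\eqref{eq:c3}, let $u_0 \prec v \prec w$, with $u_0 = (x_0,s)$ initial and
$w = (z,\ell)$ accepting. Let $\pi$ witness $u_0 \prec w$. If a path $\rho$
witnessed $\ell \in N(w)$, then $\pi\rho$ would be open at $x_0$. Deleting
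cycles within $\pi$, and cycles within $\rho$ other than the whole of $\rho$,
would leave a lasso open at $x_0$. This is impossible, as every lasso is cut.
So $\ell \notin N(w)$, while $N(w) \cup \set{\ell} \subseteq N(v)$. Therefore
\[
\Tt(u_0,w) = |N(w)| \leq |N(v)| - 1 = \Tt(u_0,v) - 1. \qedhere
\]
\end{proof}

\section{Case Study}
\label{sec:case}
A small example shows why it helps to follow paths rather than classify
automaton states. Let $\Xx = \Xx_0 = \set{0,1}$ and $f(x) = \set{x}$, with
$\Ll(0) = a$ and $\Ll(1) = b$. The function $\Bb(x) = x$ is a barrier
certificate for the pair $(a,b)$. The NBA in Figure~\ref{fig:example} has two
simple paths from $q_0$ to $q_2$, and $\Bb$ cuts them at the triplets
$(q_0,q_1,q_2)$ and $(q_0,q_3,q_4)$.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node[initial, initial text=, state, fill=blue!10] (0) at (0,0) {$q_0$};
\node[state, fill=blue!10] (1) at (2.2,0) {$q_1$};
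\node[accepting, state, fill=blue!10] (2) at (4.4,0) {$q_2$};
\node[state, fill=blue!10] (3) at (0,-1.6) {$q_3$};
\node[state, fill=blue!10] (4) at (2.2,-1.6) {$q_4$};
\path[->]
(0) edge node[above]{$a$} (1)
(1) edge node[above]{$b$} (2)
(0) edge node[left]{$a$} (3)
(3) edge node[above]{$b$} (4)
(4) edge node[right]{$b$} (1)
(2) edge[loop right] node{$a,b$} (2);
\end{tikzpicture}
\caption{The middle state $q_1$ can be entered by an edge outside its triplet.}
\label{fig:example}
\end{figure}

In the construction of~\cite[Section~5.2 and Appendix~C]{cc}, the state $q_4$
is a left state, because it is not a middle state and it leads to the middle
state $q_1$. From a left state to a middle state, that construction is negative
whenever the barrier certificate is positive at the target. It is therefore
negative on the pair $\big((1,q_4),(1,q_1)\big)$. Since $(1,q_4) \to (1,q_1)$,
it violates~\eqref{eq:c1}.

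The certificate of Theorem~\ref{thm:subsumption} is zero on this pair, because
the edge $(q_4,b,q_1)$ is open at the system state $1$. It is $-1$ from $q_0$
to $q_2$, because every path between them reads $a$ before $b$.

\section{Conclusion}
For discrete-time systems with barrier conditions on the whole state set, the
subsumption of the state triplet approach comes down to two operations on open
paths. Prepending an edge gives the inductive conditions of a closure
certificate, and deleting cycles gives the condition on accepting states. The
certificates obtained here are piecewise constant, as is the function
in~\cite{cc}. We have not addressed when polynomial barrier certificates yield
polynomial closure certificates of comparable degree.

\end{document}
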